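# The Price of Mixing Lyapunov Functions in Distributed Event-Triggered Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Nowzari and Tian mix two Lyapunov functions with a weight $\lambda\in[0,1]$ to obtain a tunable class of event-triggered consensus algorithms. This paper determines what the mixing costs in control effort, for a fixed trigger parameter $\sigma\in(0,1)$ and a uniform choice of the other gains. Let $\kappa$ be the maximum degree divided by the algebraic connectivity. On undirected graphs, the worst-case control energy is $\Theta(1+\lambda\kappa)$ times that of continuous communication. On weight-balanced digraphs of bounded size, the worst-case distance traveled is $\Theta(1+\sqrt{\lambda\kappa})$ times the initial spread. Five agents suffice for both lower bounds. Other quadratic triggers do not help: without forced rebroadcasts, a single agent makes the energy ratio unbounded if its fixed quadratic threshold is not proportional to its own input. Finally, we consider the offset-free clock synchronization scheme built on this class, over undirected networks of at most $N\ge3$ sensors. The largest drift for which no virtual clock can run backward is $\Theta(N^{-1/2})$ when $\lambda=0$, and is zero for every $\lambda>0$.

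## 1. Introduction

Event-triggered coordination allows vehicles, robots and sensors to reach average consensus while communicating only at isolated times (Dimarogonas, Frazzoli, & Johansson, 2012; see Nowzari, Garcia, & Cortés, 2019, for a survey). An agent broadcasts when its state has moved too far from the value it last sent. The allowed error is usually derived from a Lyapunov function, and different functions give different algorithms.

Our work is motivated by Xu, Nowzari, and Tian (2019). They call the law of Nowzari and Cortés (2016) **Algorithm 1** and derive **Algorithm 2** from a second Lyapunov function. They then interpolate between the two with a **Combined Algorithm**, which is Algorithm 2 at $\lambda=0$ and Algorithm 1 at $\lambda=1$. They compare these by simulation, suggest that more Lyapunov functions can be added to the mixture, and point out that a mathematical comparison is missing.

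Performance guarantees have since been obtained in other settings. Meister, Aurzada, Lifshits, and Allgöwer (2024) compare time- and event-triggered consensus for noisy integrators under impulsive control. Nishida and Okano (2026) design discrete-time triggers whose linear-quadratic cost is within a prescribed factor of the cost under communication at every step, with parameters computed from the whole graph. We know of no earlier lower bound on the control effort of the class of Xu et al.

In this paper, we show that Algorithm 2 is the only member of the class whose control effort is bounded independently of the edge weights. For $\lambda>0$, a weak link can keep two strongly coupled agents overshooting each other for a very long time. We derive lower bounds from this oscillation and prove matching upper bounds, which are summarized in Table 1. We also show that, without forced rebroadcasts, enlarging the class by other quadratic thresholds with fixed coefficients cannot remove the loss.

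**Table 1.** Worst-case performance under the tuning of Section 4.1. Constants depend on $\sigma$, and in the second row also on $N$.

| Quantity | Graphs, with at most $N$ agents | $\lambda=0$ | $0<\lambda\le1$ |
|---|---|---|---|
| Control energy, relative to the continuous law | undirected, $N\ge5$ | $\Theta(1)$ | $\Theta(1+\lambda\kappa)$ |
| Distance traveled, relative to the initial spread | weight-balanced, $N\ge5$ | $\Theta(1)$ | $\Theta(1+\sqrt{\lambda\kappa})$ |
| Largest drift that keeps all clocks monotone | undirected, any $\kappa$, $N\ge3$ | $\Theta(N^{-1/2})$ | $0$ |

The oscillation has two known relatives. Explicit integrators with adaptive step size settle at their stability boundary on stiff equations (Hall, 1985), and consensus with a fixed hysteretic quantizer can have limit cycles (Ceragioli, De Persis, & Frasca, 2011). Here no tolerance or quantizer is prescribed. The trigger creates one from the slow mode of the network.

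Sections 2 and 3 give the preliminaries and the problem. Section 4 recalls the algorithms and constructs the lower bound, and Section 5 proves the upper bounds. Section 6 treats general quadratic triggers, Section 7 studies clock synchronization, and Section 8 concludes.

**Notations:** $\mathbf 1$ is the all-ones vector, and $\bar x$ is the average of $x$ times $\mathbf 1$. The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line. Piecewise constant signals are right-continuous.

## 2. Preliminaries

All graphs have weights $w_{ij}\ge0$ and no self-loops. They are strongly connected and weight-balanced, meaning $d_i=\sum_jw_{ij}=\sum_jw_{ji}$. A graph is undirected if $W=(w_{ij})$ is symmetric. Let $L=\operatorname{diag}(d_i)-W$, let $\mu$ be the second smallest eigenvalue of $(L+L^T)/2$, and define the *condition number* $\kappa=d_{\max}/\mu$. Then

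$$\mu\|x-\bar x\|^2\le x^TLx=\tfrac12\sum_{i,j}w_{ij}(x_i-x_j)^2\le2\sum_id_ix_i^2.\tag{1}$$

A weight-balanced graph on $N$ vertices is a positive combination of at most $N^2$ directed simple cycles. To see this, repeatedly subtract a cycle weighted by its lightest edge.

The two Lyapunov functions are $V_1(x)=\frac12\|x-\bar x\|^2$ and $V_2(x)=\frac12x^TLx$.

## 3. Problem Statement

Agent $i$ has state $x_i$, last broadcast state $\hat x_i$ and error $e_i=\hat x_i-x_i$. All agents broadcast at time $0$, and

$$\dot x_i=\gamma_iu_i,\qquad u=-L\hat x.\tag{2}$$

We take $\gamma_i=1$ unless stated otherwise. Other values are needed for the clocks of Section 7.

We measure control effort by

$$J=\int_0^\infty\|u\|^2dt,\qquad P=\int_0^\infty\|u\|_1\,dt,\qquad U=\sup_{t\ge0}\,t\|u(t)\|_\infty.$$

Here $J$ is the control energy, $P$ is the total distance traveled, and $U$ will govern the rates of the virtual clocks. We compare $P$ and $U$ with the initial spread $R=\max_ix_i(0)-\min_ix_i(0)$. We compare $J$ with $V_2(x(0))$, which is exactly the energy used by the continuous law $u=-Lx$ on an undirected graph.

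Our first objective is to find the worst case of these ratios for each $\lambda$. Our second is to decide whether a different quadratic trigger can avoid the loss.

## 4. Lower Bound Construction

### 4.1. Related work

Xu et al. (2019) allow parameters $\sigma_i,b_i,c_i$ for each agent. Throughout, we fix

$$\sigma_i=\sigma\in(0,1),\qquad b_i=c_i=a=\frac1{2d_{\max}},\qquad\theta=\frac{\sqrt\sigma}2<\frac12.$$

This choice meets their constraints, and on regular graphs it is the choice made in their simulations. Write $\phi_i=\sum_jw_{ij}(\hat x_i-\hat x_j)^2$ and $\Phi=\sum_i\phi_i$. The threshold $h_i\ge0$ of the Combined Algorithm is then given by

$$h_i^2=\sigma\Big[\lambda\frac{\phi_i}{4d_i}+(1-\lambda)\frac{a(1-ad_i)}{d_i}u_i^2\Big].\tag{3}$$

For $\lambda=0$, this is the weighted form of the threshold of Garcia, Cao, Yu, Antsaklis, and Casbeer (2013).

Agent $i$ broadcasts when $|e_i|\ge h_i$ and $e_i\neq0$. It also makes a *forced rebroadcast* if it receives a message less than $\varepsilon_i$ after its own last broadcast. Xu et al. impose an upper bound on the windows $\varepsilon_i>0$, and our results hold with or without it. Within one instant, broadcasts occur in rounds. In each round all agents whose condition holds broadcast, and no agent broadcasts twice in one instant.

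Zeno behavior is excluded by the mechanism of Nowzari and Cortés (2016). Since $u_i^2\le d_i\phi_i$, we have $h_i\ge\tau_i|u_i|$ for a constant $\tau_i>0$. An agent broadcasting in the first round of an instant has therefore been silent for at least $\min\{\varepsilon_i,\tau_i/\gamma_i\}$. Hence executions exist for all time, and they satisfy

$$e_i^2\le h_i^2\le\theta^2\Big[\lambda\frac{\phi_i}{d_i}+(1-\lambda)\frac{u_i^2}{d_i^2}\Big]\le\theta^2\frac{\phi_i}{d_i}.\tag{4}$$

The middle inequality is an equality when $d_i=d_{\max}$.

We use two Lyapunov estimates from these works, in the following form. First, $|e_iu_i|\le\theta\phi_i$, so for every constant $m$,

$$\frac d{dt}\sum_i\frac{(x_i-m)^2}{2\gamma_i}=x^Tu=-\tfrac12\Phi-e^Tu\le-(\tfrac12-\theta)\Phi.\tag{5}$$

Second, $Lx=-u-Le$, and Young's inequality gives $|u^TLe|\le\sum_id_i(au_i^2+e_i^2/a)$. Inserting (3) and using $1-ad_i\ge\frac12$,

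$$u^TLx\le-\frac{1-\sigma}2\|u\|^2+\frac{\sigma\lambda d_{\max}}2\Phi.\tag{6}$$

The left side equals $\dot V_2$ when the graph is undirected and all $\gamma_i=1$.

### 4.2. Proposed network

Let $\lambda>0$. In an undirected graph with $d_{\max}=1$, suppose agents 1 and 2 are joined with weight $1-w$. Suppose each is joined to agent 3 with weight $w$ and has no other neighbor. Define

$$p=|\hat x_1-\hat x_2|,\qquad D=\frac{\hat x_1+\hat x_2}2-\hat x_3,\qquad p^*(D)=\theta D\sqrt{\frac{\lambda w}{1-\theta^2}}.$$

We call the pair *locked* if $e_1=e_2=0$, $D>0$ and $|p/p^*(D)-1|\le\frac1{10}$.

The weak link contributes only about $wD$ to the inputs of the pair, but about $\theta\sqrt{\lambda w}\,D$ to their thresholds. As a result, the two agents of a locked pair roughly exchange positions before either one broadcasts.

**Lemma 4.1.** *There is $\eta=\eta(\sigma)\in(0,\frac1{100}]$ with the following property. Let $w\le\eta^2\lambda$ and $\gamma_1,\gamma_2\in[1-\eta,1+\eta]$, and let the pair be locked at time $t_0$. Let $t_1$ be the first time at which agent 1 or 2 reaches its threshold if $\hat x$ is held constant. Then $0.8\le t_1-t_0\le1.2$.*

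*If agent 3 is silent on $(t_0,t_1)$ and changes $\hat x_3$ by at most $\eta D(t_0)$ at $t_1$, then agents 1 and 2 both broadcast at $t_1$, and the pair is locked again.*

*Proof.* See Appendix A. ∎

**Theorem 4.2.** (Lower Bound) *Suppose $\lambda\kappa\ge\eta^{-2}$. There are an undirected graph with five agents and condition number $\kappa$, and a nonconstant initial state, such that for every choice of windows*

$$J\ge\frac{\sigma\lambda\kappa}{30}\,V_2(x(0)),\qquad\min\{P,U\}\ge\frac{\sqrt{\sigma\lambda\kappa}}{30}\,R.$$

*Proof.* Let $w=1/\kappa\le10^{-4}$. Attach two pairs $\{1,2\}$ and $\{4,5\}$ to agent 3 as above. The Laplacian eigenvalues are $0,w,5w,2-w,2-w$, so the condition number is $\kappa$. Start from

$$x_{1}=1+\tfrac12p^*(1),\quad x_2=1-\tfrac12p^*(1),\quad x_3=0,\quad x_4=-x_1,\quad x_5=-x_2.$$

Suppose that at time $t_k$ the first pair is locked, the second is its mirror image, and $x_3=\hat x_3=0$. Then $u_3=e_3=0$. Agent 3 can therefore broadcast only on receiving a message, and it then sends $0$. Lemma 4.1 applies to both pairs, to the second after a change of sign. All four agents broadcast at a common time $t_{k+1}$, and the same situation recurs.

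Since $u_1+u_2=-2wD$, we have $D(t_{k+1})=(1-w(t_{k+1}-t_k))D(t_k)$. Hence $D(t)\ge1-wt$, and for $t\le1/(2w)$,

$$|u_1-u_2|=(2-w)p\ge0.4\sqrt{\sigma\lambda w}.$$

By the mirror symmetry, $\|u\|^2\ge(u_1-u_2)^2$ and $\|u\|_1\ge2|u_1-u_2|$. Also $\|u\|_\infty\ge|u_1-u_2|/2$. Thus

$$J\ge0.08\,\sigma\lambda,\qquad P\ge0.4\sqrt{\sigma\lambda\kappa},\qquad U\ge0.1\sqrt{\sigma\lambda\kappa}.$$

Finally, $V_2(x(0))\le p^*(1)^2+2w\le7w/3$ and $R\le3$. ∎

This effort buys little communication. The four oscillating agents broadcast at least once every $1.2$ time units. From the same initial state, Algorithm 2 broadcasts only at multiples of $\theta$. Mixing thus lowers their broadcast rate by a factor of at most $2.4/\sqrt\sigma$, however large $\kappa$ is.

## 5. Performance Analysis of the Combined Algorithm

In this section, we show that the orders in Theorem 4.2 are exact. The energy bound follows directly from the two Lyapunov estimates.

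**Proposition 5.1.** (Control Energy) *On every undirected graph and for every $\lambda\in[0,1]$,*

$$J\le\frac2{1-\sigma}\Big(1+\frac{\sigma\lambda\kappa}{1-\sqrt\sigma}\Big)V_2(x(0)).$$

*Proof.* By (5) and (1),

$$\int_0^\infty\Phi\,dt\le\frac{2V_1(x(0))}{1-\sqrt\sigma}\le\frac{2V_2(x(0))}{\mu(1-\sqrt\sigma)}.$$

Now integrate (6). ∎

On a digraph, the left side of (6) is no longer $\dot V_2$. To bound $P$ and $U$, we use one Lyapunov function for each scale of edge weights.

**Theorem 5.2.** (Distance and Input Decay) *On every weight-balanced, strongly connected digraph with at most $N$ agents, for all $\lambda\in[0,1]$ and $\gamma_i\in[\frac12,2]$,*

$$\max\{P,U\}\le C(N,\sigma)\big(1+\sqrt{\lambda\kappa}\big)R.$$

*Proof.* Constants depend only on $N$ and $\sigma$. Decompose the graph into at most $N^2$ cycles with weights $\omega_1\le\omega_2\le\cdots$. The *level-$k$ graph* is the sum of the cycles with index at least $k$. It is weight-balanced, and its edge weights are at least $\omega_k$. Call its connected components with at least two vertices *clusters*.

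Define $u_i^k,\phi_i^k,\Phi^k$ from the level-$k$ graph. Let $O_k$ be the largest difference between two entries of $\hat x$ in a common level-$k$ cluster, and set

$$X_k^2=\sum_{\text{clusters }S}\ \min_m\sum_{i\in S}\frac{(x_i-m)^2}{\gamma_i},\qquad\beta_{lk}=\frac{\omega_l}{\omega_k}+\sqrt{\frac{\lambda\omega_l}{\omega_k}},\qquad B_k=\sum_{l<k}\beta_{lk}O_l.$$

**Step 1:** We bound the errors. Cycle $l$ lies in a level-$l$ cluster, so

$$|u_i-u_i^k|\le\sum_{l<k}\omega_lO_l\le\omega_kB_k,\qquad0\le\phi_i-\phi_i^k\le\sum_{l<k}\omega_lO_l^2.$$

An agent in a level-$k$ cluster has $d_i\ge\omega_k$ and $(u_i^k)^2\le d_i\phi_i^k$. By (4) and the triangle inequality,

$$\sqrt{d_i}\,|e_i|\le\theta\sqrt{\phi_i^k}+\sqrt{\lambda(\phi_i-\phi_i^k)}+\frac{|u_i-u_i^k|}{\sqrt{d_i}}\le\theta\sqrt{\phi_i^k}+\sqrt{\omega_k}\,B_k.\tag{7}$$

In particular $|e_i|\le\theta O_k+B_k$. Because $2\theta<1$, this gives

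$$O_k\le C(X_k+B_k),\qquad X_k\le C(O_k+B_k).\tag{8}$$

**Step 2:** We show that each level decays at its own rate. Let $m_S$ be the minimizer in the definition of $X_k$. The $u_i^k$ sum to zero on each cluster, so

$$\frac12\frac d{dt}X_k^2=-\frac12\Phi^k-\sum_ie_iu_i^k+\sum_S\sum_{i\in S}(x_i-m_S)(u_i-u_i^k).$$

By (7), this is at most

$$-(\tfrac12-\theta)\Phi^k+C\sqrt{\omega_k\Phi^k}\,B_k+C\omega_kX_kB_k.$$

Summing along a path in a cluster shows that $\omega_kO_k^2\le N\Phi^k$. With (8) and Young's inequality, we obtain

$$\frac d{dt}X_k^2\le-4\nu\omega_kX_k^2+C\omega_kB_k^2\tag{9}$$

for some $\nu=\nu(N,\sigma)>0$.

At level 1 we have $B_1=0$, and (1) gives $\mu O_1^2\le\Phi$. After decreasing $\nu$, the same argument yields $O_1(t)\le CRe^{-\nu\mu t}$.

**Step 3:** Let $r_l=\max\{\omega_l,\mu\}$. We prove by induction on $k$ that

$$O_k(t)\le CR\sum_{l\le k}\beta_{lk}e^{-\nu r_lt}.\tag{10}$$

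If $\omega_k\le\mu$, this follows from $O_k\le O_1$ and $\beta_{kk}\ge1$.

Otherwise $r_l\le\omega_k$ for all $l\le k$. Expanding the product shows that $\beta_{lj}\beta_{jk}\le3\beta_{lk}$ for $l\le j\le k$. The induction hypothesis therefore gives $B_k\le CR\sum_{l<k}\beta_{lk}e^{-\nu r_lt}$. Integrating (9) from $X_k(0)\le CR$ and applying (8) proves (10). The constant is enlarged at most $N^2$ times.

Since $\omega_k\le d_{\max}\le\kappa r_l$ for all $k$ and $l$, we conclude that

$$\|u(t)\|_\infty\le\sum_k\omega_kO_k\le CR\big(1+\sqrt{\lambda\kappa}\big)\sum_lr_le^{-\nu r_lt}.$$

Each term of the last sum has integral $1/\nu$ and is at most $1/(\nu t)$. ∎

**Corollary 5.3.** *Let $N\ge5$, $\kappa\ge1$ and $\lambda\in[0,1]$. Take the worst case over nonconstant initial states, windows, and graphs with at most $N$ agents and condition number at most $\kappa$.*

1. *On undirected graphs, $J/V_2(x(0))$ is $\Theta(1+\lambda\kappa)$, with constants depending only on $\sigma$.*
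2. *On undirected graphs and on weight-balanced digraphs, $P/R$ and $U/R$ are $\Theta(1+\sqrt{\lambda\kappa})$, with constants depending only on $\sigma$ and $N$.*

*Proof.* Only the lower bounds for $\lambda\kappa<\eta^{-2}$ remain. Two agents joined with weight 1 broadcast with period $\theta$, and each period multiplies their difference by $1-2\theta$. Hence $J=V_2(x(0))/(1-\theta)$, $P=R$ and $U\ge\theta R$. ∎

## 6. A Class of Quadratic Triggers

One might hope to avoid the loss by mixing other Lyapunov functions. We therefore let the squared threshold be a general quadratic form.

Consider an agent $0$ with neighbors $1,\dots,k$ and edge weights $w_1,\dots,w_k$, and let $d=\sum_jw_j$. With $\Delta_j=\hat x_j-\hat x_0$, its input is $\ell(\Delta)=\sum_jw_j\Delta_j$. A *quadratic trigger* broadcasts exactly when $e_0^2\ge Q(\Delta)$ and $e_0\ne0$, where $Q$ is a fixed positive semidefinite quadratic form. We require $Q(\Delta)>0$ whenever $\ell(\Delta)\ne0$, since a moving agent with zero threshold would have to broadcast continuously.

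**Theorem 6.1.** (General Quadratic Triggers) *Suppose $Q$ is not a multiple of $\ell^2$. For every $K>0$ there are an undirected tree, in which agent $0$ has the given edge weights, and a nonconstant initial state with the following property. If agent $0$ uses the quadratic trigger $Q$, then every non-Zeno execution has $J>KV_2(x(0))$, whatever the broadcast times of the other agents.*

*Proof.* **Step 1:** We study agent $0$ with its neighbors held fixed. A positive semidefinite form that vanishes on $\ker\ell$ is a multiple of $\ell^2$. Hence there is $\Delta^*$ with $\ell(\Delta^*)=0$ and $Q(\Delta^*)>0$.

If $\hat x_j=\Delta_j^*$ and $\hat x_0=q$, then $u_0=-dq$ and the threshold is $h(q)=Q(\Delta^*-q\mathbf 1)^{1/2}$. The polynomial $h^2$ has no real zero, so $h\ge h_{\min}>0$. Successive broadcast values satisfy

$$q_{m+1}=q_m-\operatorname{sign}(q_m)\,h(q_m).$$

Each value $y$ has at most two preimages under this map, because the polynomial equation $h(q)^2=(q-y)^2$ fails at $q=y$. Only countably many orbits therefore reach $0$. Choose $q_0$ whose orbit does not.

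Step $m$ lasts $h(q_m)/(d|q_m|)$ and uses energy $d|q_m|h(q_m)$. These energies have infinite sum, since $|q_m|+|q_{m+1}|\ge h_{\min}$.

**Step 2:** We hold the neighbors in place. Attach $n$ leaves to each neighbor $j$ with unit weights. Start $j$ and its leaves at $\Delta_j^*$, and start agent $0$ at $q_0$. Then $E=KV_2(x(0))$ is positive and does not depend on $n$. Suppose that for every $n$ some execution has $J\le E$.

Fix $T$ and let $t\le T$. Let $t'\le t$ be the last broadcast time of $j$, and put $\delta=n^{-1/2}$. At some $s\in[t',t'+\delta]$ we have $\|u(s)\|^2\le E/\delta$. Each leaf $i$ of $j$ satisfies

$$\hat x_j(s)=\hat x_i(s)+u_i(s),\qquad|\hat x_i(s)-\Delta_j^*|\le\int_0^s|u_i|.$$

Averaging over the leaves and using the Cauchy–Schwarz inequality,

$$|\hat x_j(s)-\Delta_j^*|\le\sqrt{E/(n\delta)}+\sqrt{(T+1)E/n}.$$

Both $\hat x_j(t)$ and $\hat x_j(s)$ are values taken by $x_j$ on $[t',t'+\delta]$, so they differ by at most $\sqrt{E\delta}$. Thus $\hat x_j\to\Delta_j^*$ uniformly on $[0,T]$ as $n\to\infty$.

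**Step 3:** Choose $M$ such that the first $M$ steps in Step 1 use energy greater than $E$, and let $T$ exceed their total duration. While $\hat x_0=q_m+o(1)$, agent $0$ has velocity $-dq_m+o(1)$ and threshold $h(q_m)+o(1)$, uniformly on $[0,T]$. Since $q_m\ne0$, induction shows that the broadcast value, duration and energy of each of the first $M$ steps converge to those of Step 1. Hence $J>E$ for large $n$, a contradiction. ∎

A positive combination of semidefinite forms is a multiple of $\ell^2$ only if each of them is. The theorem thus applies to every fixed mixture of quadratic triggers with a component that does not have the form of Algorithm 2. If all $w_j=1$, the tree is unweighted.

The exception for multiples of $\ell^2$ is necessary. Suppose $Q=\ell^2/(4d^2)$ and the other agents run Algorithm 2 with $\sigma=1/100$. Agent $0$ contributes at most $\|u\|/\sqrt2$ to $\|Le\|$, and by (1) and (3) the others contribute at most $\sqrt{2\sigma}\|u\|$. Hence $\dot V_2\le-0.15\|u\|^2$, and $J\le7V_2(x(0))$ on every undirected graph.

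Theorem 6.1 does not cover forced rebroadcasts by agent $0$, or coefficients tuned to the whole graph. For the Combined Algorithm, Corollary 5.3 settles both: the worst-case energy ratio stays bounded exactly when $\lambda=O(1/\kappa)$.

## 7. Case Study: Clock Synchronization

### 7.1. Background

A clock that is set back can reverse the recorded order of two events (Lamport, 1978). Xu et al. (2019) use continuous virtual clocks in order to avoid jumps. A continuous clock can still decrease, and we now determine how much drift their scheme tolerates before this happens.

### 7.2. Problem formulation

Sensor $i$ has the offset-free local clock $\gamma_it$ and the virtual clock $T_i=\alpha_i\gamma_it$, where $\alpha_i$ is a controlled factor. We start from uncorrected clocks, so $\alpha_i(0)=1$.

In the variables $x_i=\gamma_i\alpha_i$, the scheme of Xu et al. (2019, Section 7) is (2) with threshold (3). This is seen by multiplying their combined triggering function by $\gamma_i^2$. Thus

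$$x_i(0)=\gamma_i,\qquad T_i=tx_i,\qquad\dot T_i=x_i+t\gamma_iu_i.\tag{11}$$

Define the *drift tolerance* $\rho^*(N,\lambda)$ as the supremum of those $\rho\in[0,\frac12]$ for which all $T_i$ are nondecreasing. This is required for every undirected network with at most $N$ sensors, all windows, and all $\gamma_i\in[1-\rho,1+\rho]$.

### 7.3. Drift tolerance of the algorithms

For Algorithm 2 we need a version of Theorem 5.2 whose constant does not depend on $N$.

**Lemma 7.1.** *Let $\lambda=0$ and $|\gamma_i-1|\le(1-\sigma)/12$. On every undirected graph, for all $t\ge0$ and $m\in\mathbb R$,*

$$t\|u(t)\|\le C(\sigma)\|x(0)-m\mathbf 1\|.$$

*Proof.* See Appendix B. ∎

**Theorem 7.2.** (Drift Tolerance) *Let $N\ge3$. Then $\rho^*(N,\lambda)=0$ for every $\lambda\in(0,1]$, whereas*

$$\frac{c(\sigma)}{\sqrt N}\le\rho^*(N,0)\le\frac{C(\sigma)}{\sqrt N}.$$

*Proof.* **Step 1:** Let $\lambda>0$ and $0<\rho\le\eta$. Take the triangle formed by agents 1, 2 and 3 of Section 4.2, with $w\le\eta^2\lambda$, any windows, and

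$$\gamma_1=1+\tfrac12p^*(\rho),\qquad\gamma_2=1-\tfrac12p^*(\rho),\qquad\gamma_3=1-\rho.$$

The pair is locked at time $0$, with $D=\rho$. Put $b=\min\{\theta\sqrt\lambda,\eta\}/10$. We claim that at each of its broadcasts up to time $b/w$, the pair is locked and $D\in[\rho/2,2\rho]$.

While this holds, $0<u_3=2wD\le4w\rho$, so agent 3 moves by at most $4b\rho$ in total. This is less than its threshold $h_3\ge\theta\sqrt\lambda D$, and less than $\eta D$. Agent 3 therefore broadcasts only when the pair does, and Lemma 4.1 shows that the pair locks again.

The mean of $x_1,x_2$ with weights $1/\gamma_i$ moves at speed at most $3w\rho$, because $u_1+u_2=-2wD$. When the pair is locked, this mean differs from the ordinary mean by at most $p/2\le\sqrt w\,D$. Hence $|D-\rho|\le7b\rho+\sqrt w(D+\rho)$. This keeps $D$ in $[\rho/2,2\rho]$ and proves the claim.

Between broadcasts, the member of the pair with the larger broadcast value has $u_i\le-p/2$ and $x_i\le2$. Throughout any step contained in $[b/(2w),b/w]$, (11) gives

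$$\dot T_i\le2-0.1\,b\,\theta\rho\sqrt{\lambda/w}.$$

This tends to $-\infty$ as $w\to0$, and each step lasts at least $0.8$. A virtual clock can thus be set back by an arbitrarily large amount.

**Step 2:** Let $\lambda=0$ and $|\gamma_i-1|\le\rho\le(1-\sigma)/12$. By (5) and Lemma 7.1 with $m=1$, both $\|x(t)-\mathbf 1\|$ and $t\|u(t)\|$ are at most $C\rho\sqrt N$. Hence $\dot T_i\ge1-C\rho\sqrt N$, which proves the lower bound on $\rho^*(N,0)$.

**Step 3:** For the upper bound, it suffices to treat $N=17n+1$ with $n$ large, since $\rho^*$ is nonincreasing in $N$ and at most $\frac12$. Take a star with center $0$, a class $A$ of $n$ leaves with weight $1$, and a class $B$ of $16n$ leaves with weight $\frac1{16}$. Let

$$\rho=\frac{1000}{\theta\sqrt n},\qquad\gamma_0=1,\qquad\gamma_A=1+\rho,\qquad\gamma_B=1-\rho.$$

We first omit forced rebroadcasts, so that the leaves in each class behave identically. Put $z=(x-\mathbf 1)/\rho$, and measure inputs and errors in the same units. Then

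$$u_A=\hat z_0-\hat z_A,\qquad u_B=\tfrac1{16}(\hat z_0-\hat z_B),\qquad u_0=n(\hat z_A+\hat z_B-2\hat z_0).$$

The thresholds are $\tau_i|u_i|$, where

$$\tau_0=\frac\theta{2n},\qquad\tau_A=(1+o(1))\frac\theta{\sqrt n},\qquad\tau_B=(4+o(1))\tau_A.$$

Up to time $\frac1{100}$, each $z_i$ stays within $\frac1{50}$ of its initial value. This follows by induction over the events. The leaves move at speed less than 2. The center increases only when $u_0>0$, and then

$$z_0\le\hat z_0+\tau_0u_0=(1-\theta)\hat z_0+\theta\,\frac{\hat z_A+\hat z_B}2\le\frac1{50}.$$

The lower bound on $z_0$ is symmetric.

Consequently $-u_A$ and $16u_B$ lie in $[0.96,1.04]$, and the gaps between broadcasts of leaf $i$ lie in $[0.9\tau_i,1.1\tau_i]$. With $F=n\tau_A$, broadcasts at time $t$ act on $u_0$ as follows:

- Class $A$ lowers it by at least $0.96F$.
- Class $B$ raises it by at most $0.27F$.
- The center changes it by at most $|u_0(t^-)|/2$.

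While the leaves are silent and $u_0\ne0$, the center broadcasts within time $2\tau_0$ and then with period $\tau_0$. Each of these broadcasts multiplies $u_0$ by $1-\theta$. Since $|u_0|\le n$, a silence of length $0.45\tau_A$ reduces $u_0$ to $o(1)$.

Let $t'<t''$ be consecutive broadcasts of $A$ with $t''\in[\frac1{200},\frac1{100})$. Class $B$ broadcasts at most once in $(t',t'']$. If it does not broadcast in $(t',t'')$, then $u_0(t''^-)=o(1)$, so

$$u_0(t'')\le(0.27-0.96)F+o(1).$$

If it does, one of the two resulting silences has length at least $0.45\tau_A$. In either case $|u_0(t''^-)|\le0.27F+o(1)$, so

$$u_0(t'')\le(1.5\cdot0.27-0.96)F+o(1).$$

Thus $u_0(t'')\le-F/2$. Just after $t''$, (11) gives

$$\dot T_0\le1+\rho-\frac{\rho F}{400}=-1.5+o(1)<0.$$

This execution has finitely many event times in $[0,\frac1{100}]$. It is unchanged on that interval if forced rebroadcasts are restored with windows shorter than every gap between these times. ∎

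On weight-balanced digraphs, Step 2 can be repeated with Theorem 5.2 in place of Lemma 7.1. It shows that all clocks increase whenever $\rho\le c(N,\sigma)/(1+\sqrt{\lambda\kappa})$. Algorithm 2 therefore has a positive tolerance there as well, independent of the weights.

## 8. Conclusion

This paper determines how the worst-case control effort of the Combined Algorithm depends on its mixing parameter, under a uniform tuning. The relevant quantity is $\lambda\kappa$, so no fixed $\lambda>0$ has a guarantee that is independent of the edge weights. Without forced rebroadcasts, the energy ratio is likewise unbounded for every fixed quadratic trigger that does not have the form of Algorithm 2. In clock synchronization on undirected networks, the drift tolerance falls from $\Theta(N^{-1/2})$ to zero as soon as $\lambda>0$. We have not determined the best dependence on $N$ in Theorem 5.2, and the order of the drift tolerance of Algorithm 2 on digraphs remains open.

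## Appendix A. Proof of Lemma 4.1

Assume $\hat x_1>\hat x_2$ at $t_0$. Let $p$ and $D$ denote the values at $t_0$, and scale the states so that $p^*(D)=1$. Write $o(1)$ for quantities that tend to $0$ as $\eta\to0$, uniformly in everything except $\sigma$. Since $w\le\eta^2\lambda$,

$$wD=\frac{\sqrt{1-\theta^2}}\theta\sqrt{\frac w\lambda}=o(1),\qquad\frac1D=o(1).$$

As $d_1=d_{\max}=1$, the equality case of (4) gives

$$u_1=\hat x_2-\hat x_1+w(\hat x_3-\hat x_2),\qquad h_1^2=\theta^2\big[u_1^2+\lambda w(1-w)(\hat x_2-\hat x_3)^2\big],$$

and similarly for agent 2. Define $H(s)=\sqrt{\theta^2s^2+1-\theta^2}$. Suppose $\hat x_1,\hat x_2$ are within 2 of their values at $t_0$, and $\hat x_3$ is within $\eta D$ of its value at $t_0$. Then

$$u_1=\hat x_2-\hat x_1+o(1),\qquad u_2=-u_1+o(1),\qquad h_1,h_2=H(\hat x_1-\hat x_2)+o(1).$$

It follows that $t_1-t_0=H(p)/p+o(1)$. Since $p\in[0.9,1.1]$ and $H(p)$ lies between $p$ and 1, this is in $[0.8,1.2]$ for small $\eta$. Neither agent receives a message in $(t_0,t_1)$. By time $t_1$, agent 1 has moved down and agent 2 has moved up, each by $H(p)+o(1)$.

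Suppose only one of them broadcasts in the first round. The difference of their broadcast values becomes $p-H(p)+o(1)$, so the threshold of the other falls to at most $H(0.1)+o(1)$. Its error is at least $H(0.9)-o(1)$, which is larger for small $\eta$. It therefore broadcasts in the second round.

The new value of $p$ is $2H(p)-p+o(1)$. The map $s\mapsto2H(s)-s$ fixes 1, and on $[0.9,1.1]$ its derivative $2\theta^2s/H(s)-1$ lies in $[-1+\theta^2,0]$. The new $p$ is thus within $(1-\theta^2)/10+o(1)$ of 1. Meanwhile $D$ changes by at most $\eta D+2$, so the new value of $p^*(D)$ is $1+o(1)$. For small $\eta$, the pair is locked. ∎

## Appendix B. Proof of Lemma 7.1

Constants depend only on $\sigma$. Rescale time so that $d_{\max}=1$. With $\Gamma=\operatorname{diag}(\gamma_i)$, define

$$\xi=\Gamma^{-1/2}(x-m\mathbf 1),\qquad S=\Gamma^{1/2}L\Gamma^{1/2},\qquad v=\dot\xi=\Gamma^{1/2}u,\qquad y=S\xi.$$

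Then $0\preceq S\preceq4I$ and $V_2=\frac12\xi^TS\xi$. Moreover, $v=-y-S^{1/2}f$, where $f=S^{1/2}\Gamma^{-1/2}e$.

By (1) and (3), $\|f\|^2=e^TLe\le\|u\|^2$, and hence $\|Lx\|\le3\|u\|$. Inequality (6) and the bound on $|\gamma_i-1|$ give

$$\dot V_2=y^Tv=u^T\Gamma Lx\le-\frac{1-\sigma}4\|u\|^2.\tag{12}$$

In particular, $\|u\|$, $\|v\|$ and $\|y\|$ agree up to constant factors.

**Step 1:** We prove an integrated bound. By (1) and (4), $V_2(x)\le\hat x^TL\hat x+e^TLe\le\Phi$. Using (12) and then (5),

$$\int_0^\infty s\|v(s)\|^2ds=\int_0^\infty\!\!\int_t^\infty\|v(s)\|^2ds\,dt\le C\int_0^\infty V_2\,dt\le C\|\xi(0)\|^2.\tag{13}$$

**Step 2:** We show that $\|v(t)\|\le C\|v(s)\|$ whenever $s\le t$. The argument uses only relations that hold at all times, so we may take $s=0$.

Let $\zeta\in(0,1)$ be a cutoff to be chosen below. Until then, constants do not depend on it. Let $\Pi$ be the spectral projection of $S$ onto the eigenvalues above $\zeta$, and put

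$$V^+=\tfrac12\xi^TS\Pi\xi,\qquad y^-=(I-\Pi)y.$$

Then $\|\Pi y\|^2\le8V^+$ and $V^+\le C\|v\|^2/\zeta$. Since $\dot V^+=y^Tv-(y^-)^Tv$, inequality (12) and Young's inequality give a constant $\nu\in(0,1]$ such that

$$\dot V^+\le-2\nu\zeta V^+-\nu\|v\|^2+C\|y^-\|^2.\tag{14}$$

Define

$$\psi(r)=(1+\nu\zeta r)^{-3/2},\qquad M(t)=\int_0^t\psi(t-s)\|v(s)\|^2ds.$$

We have $\int_0^\infty\psi=2/(\nu\zeta)$ and $|\psi'|\le2\nu\zeta\psi$. Also $\dot y=-Sy-S^{3/2}f$, and

$$\sup_{0\le q\le\zeta}q^{3/2}e^{-qr}\le C\zeta^{3/2}\psi(r).$$

Variation of constants and the Cauchy–Schwarz inequality therefore yield

$$\|y^-(t)\|^2\le C\|v(0)\|^2+C\zeta^2M(t).\tag{15}$$

Multiply (14) at time $s$ by $\psi(t-s)$, integrate over $[0,t]$, and insert (15). This gives

$$V^+(t)+\nu M(t)\le\frac C\zeta\|v(0)\|^2+C\zeta\sup_{s\le t}M(s).$$

Now fix $\zeta$ so that $C\zeta\le\nu/2$. Taking suprema over bounded intervals shows that $M$ and $V^+$ are at most $C\|v(0)\|^2$. By (15), the same is true of $\|y\|^2=\|y^-\|^2+\|\Pi y\|^2$, and hence of $\|v\|^2$.

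Combining Step 2 with (13),

$$t^2\|v(t)\|^2\le C\int_0^ts\|v(s)\|^2ds\le C\|x(0)-m\mathbf 1\|^2.\qquad∎$$
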